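# On the price of two-step estimation of the cross-power spectrum in dynamical inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data is needed to estimate the cross-power spectrum of a hidden multivariate process from noisy linear measurements, and how much is wasted by reconstructing the process first. Let $\varepsilon$ be the target squared error, and let $V$ be the noise power in the singular components that must be resolved to reach it. For an arbitrary forward matrix and an arbitrary source condition we prove that: (i) the best linear two-step estimator needs of order $(1+V)^2/\varepsilon$ data segments, even when its noise bias is subtracted; (ii) without this subtraction no two-step estimator, linear or not, is consistent; (iii) the number of segments needed by the best of all estimators is given by an explicit knapsack formula, up to a factor that measures the irregularity of the singular values; (iv) this number is attained, up to the same factor, by a convex one-step estimator that does not use the source condition. The factor is bounded for polynomially decaying singular values and for the decay typical of magneto-/electro-encephalography. In these cases the one-step approach needs of order $V/\varepsilon$ segments, up to a logarithmic term that we determine, while two-step estimators based on nonlinear convex regularization still need of order $V^2/\varepsilon$.

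*Keywords:* regularization theory, cross-power spectrum, minimax estimation, nuclear norm, M/EEG, functional connectivity.

## 1. Introduction

In many inverse problems the unknown is a multivariate time series, and the real interest lies in the dependence between its components. The leading example is the study of functional connectivity from magneto-/electro-encephalographic (M/EEG) recordings, where most connectivity measures are functions of the cross-power spectrum of the neural sources. The standard pipeline has two steps: the sources are reconstructed by a regularization method, and the cross-spectrum of the reconstruction is then computed.

Hincapié et al. [6] found in simulations that this pipeline needs much less regularization for connectivity than for source power. Vallarino, Sommariva, Piana and Sorrentino [14] proved a result of this kind for white signals and long recordings, and later studies explored richer signals numerically [13, 15]. The authors of [14] also raised a more basic issue. The two-step approach filters the two factors of a product $\sigma_i\sigma_j$ of singular values separately, whereas a one-step method, acting on the cross-spectrum of the data, can filter the product. They suggested that the two-step approach is therefore suboptimal. One-step methods have since performed well in simulations [3, 11]. To our knowledge, neither the size of the loss nor the accuracy of the best possible method has been established.

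The closest mathematical result is due to Koltchinskii, Lounici and Tsybakov [10]. For a smooth covariance function of low rank, observed *directly* in white noise, they showed that nuclear norm penalization is minimax optimal and beats the empirical covariance by a power of the sample size. For discretely sampled curves, the product structure of a covariance is known to give one-dimensional rates up to logarithms [1, 2]. For indirect observations, Juditsky and Nemirovski [8] construct linear covariance estimates with computable risk bounds.

Here we ask the following question. Given a forward matrix, a source condition and an accuracy $\varepsilon$, how many data segments does the best two-step estimator need, and how many does the best of all estimators need? We assume neither whiteness of the signal nor low rank. Up to constants, the two answers are

$$
\frac{(1+V)^2}{\varepsilon}\qquad\text{and}\qquad\frac{1+V+\Gamma}{\varepsilon}.
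$$

Here $V$ is the noise power in the components that must be resolved, and $\Gamma\le V^2$ is the value of a knapsack problem. The first formula holds for every forward matrix. The second holds up to an explicit factor $\kappa$, which is bounded for polynomial and M/EEG-type singular values. In these cases $\Gamma$ is of order $V$, up to a logarithmic term, so that **the two-step approach squares the noise amplification**. This confirms the suggestion of [14], and shows that the loss cannot be repaired by tuning, by noise subtraction, or by switching to a sparsity-promoting convex penalty.

Section 2 sets up the problem. Section 3 treats two-step estimators. Section 4 proves a lower bound for all estimators and constructs a one-step estimator that meets it. Section 5 compares the two approaches in three case studies, and Section 6 discusses the limits of the analysis.

## 2. Definition of the problem

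Let $\mathbf Y(\tau)=\mathbf G\mathbf X(\tau)+\mathbf N(\tau)$, where $\mathbf G$ is a real $M\times N$ matrix of rank $M$, with singular system $(\sigma_i,\mathbf u_i,\mathbf v_i)$ and $\sigma_1\ge\dots\ge\sigma_M>0$. We cut the recording into $P$ disjoint segments and fix a frequency other than zero and the Nyquist frequency. The normalized Fourier coefficients of the segments satisfy

$$
\mathbf y_p=\mathbf G\mathbf x_p+\mathbf n_p,\qquad p=1,\dots,P .
$$

We take all the $\mathbf x_p$ and $\mathbf n_p$ to be independent, centred, circular complex Gaussian vectors. The noise has covariance $\alpha^2I$, and the common covariance of the $\mathbf x_p$ is the cross-spectrum to be estimated. This is the usual Whittle model; Remark 4 relaxes it.

No method sees the kernel of $\mathbf G$, so we assume that $\mathbf x_p$ is orthogonal to it and discard that component of any estimate. We impose a *source condition*

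$$
\sum_{i=1}^M a_i\,\mathbb E|\mathbf v_i^t\mathbf x_p|^2\le\omega^2,\qquad 1=a_1\le a_2\le\dots\le a_M .
$$

The weights $a_i=(\sigma_1/\sigma_i)^{2\mu}$ give the classical Hölder condition, and $a_i\equiv1$ only bounds the total power.

In the coordinates $z_{p,i}=\mathbf u_i^t\mathbf y_p/(\omega\sigma_i)$ the model reads

$$
z_p=x_p+\xi_p,\qquad x_p\sim\mathcal{CN}(0,S),\qquad \xi_p\sim\mathcal{CN}(0,D),
$$

where $D=\operatorname{diag}(\nu_1,\dots,\nu_M)$ and $\nu_i=\alpha^2/(\omega^2\sigma_i^2)$ is non-decreasing. The unknown $S$ belongs to

$$
\mathcal S=\Big\{S\succeq0:\ \sum_i a_iS_{ii}\le1\Big\}.
$$

We write $S^z=P^{-1}\sum_pz_pz_p^*$, and define $S^x$ and $S^\xi$ likewise.

**Definition 1.** A *two-step estimator* has the form

$$
\hat S=\frac1P\sum_{p=1}^PF(z_p)F(z_p)^*-B, \tag{1}
$$

where $F:\mathbb C^M\to\mathbb C^M$ is measurable and $B$ is a deterministic matrix. It is *linear* if $F(z)=Hz$ for a matrix $H$. Both $F$ and $B$ may depend on $\mathbf G,\alpha,\omega,P$ and the weights. A *one-step estimator* is any function of $S^z$.

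The estimators of [14] have $B=0$ and $H$ equal to the diagonal matrix of filter factors. The term $B$ allows the bias due to noise to be removed.

**Definition 2.** The *risk* of an estimator is $\mathcal R(\hat S)=\sup_{S\in\mathcal S}\mathbb E\|\hat S-S\|_F^2$. We denote by $P_1(\varepsilon)$ the least $P$ for which some estimator has risk at most $\varepsilon$. We denote by $P_2(\varepsilon)$ the least $P$ for which some linear two-step estimator does.

Put $V_j=\nu_1+\dots+\nu_j$ and $d_j=V_j/\nu_j\ge1$. For a resolution level $t\ge1$ let

$$
J(t)=\max\{j:a_j\le t\},\qquad V(t)=V_{J(t)},
$$

$$
\Gamma(t)=\max\Big\{\sum_{i\in I}\nu_iV_{j_i}\ :\ I\subset[M],\ \ i\le j_i\le M,\ \ \sum_{i\in I}a_ia_{j_i}\le t\Big\}, \tag{2}
$$

$$
\Delta(t)=1+V(t)+\Gamma(t),\qquad \kappa(t)=\max_{i\le j\le J(t)}\frac{d_i+\log(V_j/\nu_1)}{d_j}\ \ge1, \tag{3}
$$

where $[n]=\{1,\dots,n\}$. Note that $\nu_1^2\le\nu_1V(t)\le\Gamma(t)\le V(t)^2$. The factor $\kappa$ is bounded when the effective dimension $d_j$ is essentially non-decreasing and at least of order $\log(V_j/\nu_1)$.

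Throughout, $e_i$ are the coordinate vectors, and $\|\cdot\|$ and $\|\cdot\|_*$ are the operator and nuclear norms of a matrix. The letters $c,C$ denote positive absolute constants.

## 3. Reconstruction errors of the two-step approach

For $w\sim\mathcal{CN}(0,K)$, the entry $w_i\bar w_j$ has variance $K_{ii}K_{jj}$. Hence a linear two-step estimator satisfies

$$
\mathbb E\|\hat S-S\|_F^2=\|H(S+D)H^*-B-S\|_F^2+\frac{\big(\operatorname{tr}H(S+D)H^*\big)^2}{P}. \tag{4}
$$

### 3.1. Linear reconstructions

**Theorem 1.** *For every $t\ge1$, every linear two-step estimator satisfies*

$$
\mathcal R(\hat S)\ge\min\Big\{\frac1{64t},\ \frac{(1+V(t))^2}{25P}\Big\}.
$$

*The truncated SVD with $J(t)$ components and $B=HDH^*$ has risk at most $2/t+(1+V(t))^2/P$.*

*Proof.* Write $J=J(t)$. Since $|S_{ij}|^2\le S_{ii}S_{jj}$, the squared bias of the truncated SVD is at most $2\operatorname{tr}S\sum_{j>J}S_{jj}\le2/t$. The upper bound then follows from (4).

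For the lower bound, suppose that $\varepsilon=\mathcal R(\hat S)\le1/(64t)$. Comparing the biases at $S$ and at $0$ shows that the linear map $\mathcal L(A)=HAH^*-A$ satisfies $\|\mathcal L(S)\|_F\le2\sqrt\varepsilon$ on $\mathcal S$. Taking $S=e_1e_1^*$ gives $3/4\le|H_{11}|^2\le5/4$.

For $2\le j\le J$ let $w_k=(a_j^{-1/2}e_j+\mathrm i^ke_1)/\sqrt2$. Then $w_kw_k^*\in\mathcal S$ and $\sum_{k=0}^3\mathrm i^kw_kw_k^*=2a_j^{-1/2}e_je_1^*$. Therefore

$$
|H_{jj}\overline{H_{11}}-1|\le\|\mathcal L(e_je_1^*)\|_F\le4\sqrt{a_j\varepsilon}\le\tfrac12,
$$

so $|H_{jj}|^2\ge1/5$. At $S=e_1e_1^*$ the trace in (4) is thus at least $(1+V(t))/5$. ∎

**Remark 1.** For the usual filters, an oracle that knows $S$ does not help. Let $H=\operatorname{diag}(\varphi_i)$ with $1\ge\varphi_1\ge\dots\ge\varphi_M\ge0$, let $B$ be diagonal, and let $J=J(t)\ge2$. Take $S=ww^*$ with $w=(e_1+a_J^{-1/2}e_J)/\sqrt2$. If $\varphi_J\le1/2$, the entry $(J,1)$ has squared bias at least $1/(16t)$. Otherwise the variance in (4) is at least $V(t)^2/(16P)$. So this single $S$ defeats the Tikhonov and truncated SVD methods at every value of their parameters.

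**Remark 2.** For real $H$ the noise does not bias the imaginary part of the cross-spectrum, which is often used for connectivity. The variance is nevertheless squared.

Suppose that $\mathbb E\|\operatorname{Im}(\hat S-S)\|_F^2\le\varepsilon\le c/(a_2t)$ on $\mathcal S$, and put $h_i=He_i$. Comparing the biases at $0$ and at $ww^*$, with $w=(a_i^{-1/2}e_i+\mathrm i\,a_j^{-1/2}e_j)/\sqrt2$, gives $\|h_i\wedge h_j-e_i\wedge e_j\|\le C\sqrt{\varepsilon a_ia_j}$. For $3\le i<j\le J(t)$ and small $c$, it follows that

$$
\tfrac12\le\|(h_1\wedge h_i)\wedge(h_2\wedge h_j)\|\le\|h_1\wedge h_2\|\,\|h_i\wedge h_j\|\le2\|h_i\wedge h_j\|.
$$

At $S=0$ the variables $\operatorname{Im}S^z_{ij}$, $i<j$, are uncorrelated with variances $\nu_i\nu_j/(2P)$. Hence $\varepsilon\ge cP^{-1}\sum_{3\le i<j\le J(t)}\nu_i\nu_j$.

### 3.2. Nonlinear reconstructions

We first show that the correction $B$ is indispensable.

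**Proposition 1.** *If $B=0$, then for every $F$, every $P$ and every $j$,*

$$
\mathcal R(\hat S)\ge\min\{\nu_j,1/a_j\}^2/400 .
$$

*Proof.* Let $s_2=\min\{\nu_j,1/a_j\}$ and $\delta=\mathcal R(\hat S)^{1/2}$. For $S=se_je_j^*$ with $0\le s\le s_2$, put $g(s)=\mathbb E|F_j(z)|^2$, so that $|g(s)-s|\le\delta$. We have

$$
g(s)=\theta\int_{\mathbb C}e^{-\theta|\zeta|^2}\,m(d\zeta),\qquad\theta=\theta(s)=\frac1{\nu_j+s},
$$

where the positive measure $m$ does not depend on $s$. Choose $s_1$ with $2\theta(s_1)=\theta(0)+\theta(s_2)$. Then $s_1\ge s_2/3$ and $\theta(s_1)^2\le\frac98\theta(0)\theta(s_2)$. The Cauchy–Schwarz inequality gives $g(s_1)^2\le\frac98g(0)g(s_2)$. If $\delta\le s_2/20$, this would imply $(17/60)^2\le\frac98\cdot\frac1{20}\cdot\frac{21}{20}$, which is false. ∎

We shall use a standard fact [12, Chapter 2]: if two laws have Kullback–Leibler divergence at most $1/2$, every test between them has average error probability at least $1/4$.

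**Lemma 1.** *Let $\Pi$ be an orthogonal projector, and suppose that $P\le tV(t)/4$. Every estimator $T$ of the vector $\Pi Se_1$ satisfies*

$$
\sup_{S\in\mathcal S}\mathbb E\|T-\Pi Se_1\|^2\ge\frac1{16\,tV(t)}\sum_{j=2}^{J(t)}\Pi_{jj}\nu_j .
$$

*Proof.* Let $\theta_j^2=\nu_j/(tV(t))$, let $\varsigma_j$ be independent uniform signs, and put

$$
w=\Big(e_1+\sum_{j=2}^{J(t)}\varsigma_j\theta_je_j\Big)\Big/\sqrt2 .
$$

Then $S=ww^*\in\mathcal S$ and $x_p=g_pw$ with $g_p\sim\mathcal{CN}(0,1)$. Revealing the $g_p$ can only decrease the Bayes risk. Given the $g_p$, the sign $\varsigma_j$ affects only the $j$-th coordinate of the data, so the signs are independent a posteriori.

The divergence between the two values of $\varsigma_j$ is $2P\theta_j^2/\nu_j\le1/2$. Hence its expected posterior variance is at least $1/4$. Since $(Se_1)_j=\varsigma_j\theta_j/2$, the Bayes risk is at least $\sum_j\Pi_{jj}\theta_j^2/16$. ∎

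The next theorem extends the square law to every reconstruction that does not inflate the best observed component.

**Theorem 2.** *Let $\Lambda\ge1$ satisfy $\mathbb E|F_1(z)|^4\le\Lambda$ for all $S\in\mathcal S$, and suppose that $\nu_1+\nu_{J(t)}\le V(t)/2$. Then the estimator (1) satisfies, for every $B$,*

$$
\mathcal R(\hat S)\ge\min\Big\{\frac1{64t},\ \frac1P\Big(\frac{V(t)^2}{2^{20}\Lambda}-3\Big)\Big\}.
$$

*Proof.* Write $V=V(t)$. We may assume that $tV\ge4$ and $\varepsilon=\mathcal R(\hat S)\le1/(64t)$. With $K_S=\mathbb E\,FF^*$, the bias and the variance satisfy

$$
\|K_S-B-S\|_F\le\sqrt\varepsilon,\qquad\mathbb E\|FF^*-K_S\|_F^2=\mathbb E\|F\|^4-\|K_S\|_F^2\le P\varepsilon .
$$

Let $u$ be a leading unit eigenvector of $K_0$ and let $\Pi=I-uu^*$. By Jensen's inequality,

$$
P\varepsilon\ge(\operatorname{tr}K_0)^2-\|K_0\|\operatorname{tr}K_0\ge(\operatorname{tr}\Pi K_0\Pi)^2\ge\|\Pi K_0\Pi\|_F^2 .
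$$

The bias bound gives $\|K_S-K_0\|_F\le2$. Hence, for all $S\in\mathcal S$,

$$
\mathbb E\|\Pi F\|^4\le P\varepsilon+\|\Pi K_S\Pi\|_F^2\le P\varepsilon+(\sqrt{P\varepsilon}+2)^2\le3P\varepsilon+8 .
$$

Now use the same $F$ and $B$ with a different number of segments, $P'=\lfloor tV/4\rfloor\ge tV/8$, and call the result $\hat S'$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\|\Pi\hat S'e_1-\Pi Se_1\|^2\le\varepsilon+\frac{\mathbb E\big(\|\Pi F\|^2|F_1|^2\big)}{P'}\le\varepsilon+\frac{\sqrt{\Lambda(3P\varepsilon+8)}}{P'} .
$$

On the other hand, $\sum_{j=2}^{J(t)}\Pi_{jj}\nu_j\ge V-\nu_1-\nu_{J(t)}\ge V/2$. By Lemma 1, the supremum of the left-hand side is at least $1/(32t)$. Therefore $\sqrt{\Lambda(3P\varepsilon+8)}\ge P'/(64t)\ge V/512$, which implies the claim. ∎

**Remark 3.** Theorem 2 covers every reconstruction $\hat{\mathbf x}(\mathbf y)\in\arg\min\{\|\mathbf G\mathbf x-\mathbf y\|^2+\Omega(\mathbf x)\}$ with $\Omega$ convex and even. This includes $\ell^1$, mixed-norm and total variation penalties. Indeed, $\mathbf y\mapsto\mathbf G\hat{\mathbf x}(\mathbf y)$ is odd and 1-Lipschitz, and $\mathbf y$ has covariance at most $(\omega^2\sigma_1^2+\alpha^2)I$. Gaussian concentration applied to $F_1=\mathbf u_1^t\mathbf G\hat{\mathbf x}/(\omega\sigma_1)$ then gives $\Lambda\le C(1+\nu_1)^2$.

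## 4. Beyond the two-step approach: optimal direct estimation

### 4.1. A lower bound for all estimators

**Theorem 3.** *If $t\ge1$ and $P\le t\Delta(t)/(48\kappa(t))$, then every estimator has risk at least $1/(256t)$.*

*Proof.* We omit the argument $t$ and use Assouad's lemma [12] in the following form. Let a subfamily of $\mathcal S$ be indexed by signs $\varsigma_e$, one for each entry $e$ in some set, so that $S_e$ equals a constant plus $\varsigma_e\delta_e$. If changing one sign always gives a divergence at most $1/2$, then every estimator has risk at least $\frac14\sum_e\delta_e^2$.

The divergence between the laws of the data under $S$ and $S'$ is at most its symmetrization, which equals

$$
P\,\|(S+D)^{-1/2}(S-S')(S'+D)^{-1/2}\|_F^2\le P\,\|D^{-1/2}(S-S')D^{-1/2}\|_F^2 . \tag{5}
$$

If $V<2\nu_1$, then $V\le1+\nu_1^2\le1+\Gamma$. Hence the hypothesis implies that one of the following three cases holds.

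*Case 1: $P\le t/8$.* Take $S=\big(\frac12+\frac{\varsigma}{4\sqrt t}\big)e_1e_1^*$. The left-hand side of (5) is at most $4P/t\le1/2$, so the risk is at least $1/(64t)$.

*Case 2: $V\ge2\nu_1$ and $P\le tV/4$.* Lemma 1 with $\Pi=I$ gives a risk of at least $1/(32t)$.

*Case 3: $P\le t\Gamma/(12\kappa)$.* Let $I$ and $(j_i)$ attain the maximum in (2). For $i\in I$ put

$$
L_i=\{j\le j_i:\nu_j\ge\nu_i/(2\kappa)\}.
$$

The indices omitted from $[j_i]$, if any, form a segment $[j']$ with $j'<i$. By (3), $V_{j'}=d_{j'}\nu_{j'}\le\kappa d_i\cdot\nu_i/(2\kappa)=V_i/2$. Thus

$$
\sum_{i\in I}\sum_{j\in L_i}\nu_i\nu_j\ge\Gamma/2 .
$$

Suppose first that $\sum_{i\in I}\nu_i^2\ge\Gamma/4$. Take $S=\sum_{i\in I}(1+\varsigma_i)\delta_ie_ie_i^*$ with $\delta_i=\nu_i/(2\sqrt{t\Gamma})$. Since $\sum_Ia_i^2\le t$ and $\sum_I\nu_i^2\le\Gamma$, the Cauchy–Schwarz inequality gives $S\in\mathcal S$. The bound (5) is $P/(t\Gamma)\le1/2$, so the risk is at least $1/(64t)$.

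Otherwise the pairs with $j\ne i$ contribute at least $\Gamma/4$. Let $I'$ be a uniformly random subset of $I$, and put $L_i'=L_i\setminus I'$. Each such pair satisfies $i\in I'$, $j\in L_i'$ with probability at least $1/4$. We can therefore fix $I'$ so that

$$
\sum_{i\in I'}\sum_{j\in L_i'}\nu_i\nu_j\ge\Gamma/16 .
$$

For those $i\in I'$ with $L_i'\neq\emptyset$ define

$$
\delta_{ij}^2=\frac{\nu_i\nu_j}{4t\Gamma},\qquad\ell_i=\sum_{j\in L_i'}\delta_{ij}^2,\qquad s_i=\Big(\frac{\ell_ia_{j_i}}{a_i}\Big)^{1/2},
$$

$$
w_i=s_i^{1/2}e_i+s_i^{-1/2}\sum_{j\in L_i'}\varsigma_{ij}\delta_{ij}e_j,\qquad S=\sum_iw_iw_i^* .
$$

We have $1/(64t)\le\sum_i\ell_i\le1/(4t)$, and so

$$
\sum_ka_kS_{kk}\le\sum_i\Big(a_is_i+\frac{a_{j_i}\ell_i}{s_i}\Big)=2\sum_i\sqrt{\ell_i\,a_ia_{j_i}}\le1 .
$$

Thus $S\in\mathcal S$. For $i\in I'$, only $w_i$ has a non-zero $i$-th coordinate, so $S_{ij}=\varsigma_{ij}\delta_{ij}$ for $j\in L_i'$.

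Changing $\varsigma_{ij}$ alters only the off-diagonal entries in row and column $j$ of $w_iw_i^*$. Using $\ell_i\le s_i^2$ and the definition of $L_i$, the bound (5) is at most

$$
8P\,\frac{\delta_{ij}^2}{s_i\nu_j}\Big(\frac{s_i}{\nu_i}+\frac{2\kappa\ell_i}{s_i\nu_i}\Big)\le\frac{6\kappa P}{t\Gamma}\le\frac12 .
$$

The risk is therefore at least $\frac14\sum_i\ell_i\ge1/(256t)$. ∎

### 4.2. A one-step estimator

Our estimator combines two known devices, blockwise shrinkage in the singular basis [4] and nuclear norm penalization [10]. The new ingredient is the choice of the blocks. For a set $T$ of entries, $A_T$ denotes the matrix $A$ with all other entries set to zero.

*Tiles.* Put $\bar\nu_i=\nu_i+V_i/P$, which is non-decreasing in $i$. For $k\in\mathbb Z$ let

$$
b_k=2^k(2+\nu_1),\qquad I_k=\{i:b_{k-1}<\bar\nu_i\le b_k\}.
$$

The position of $i\in I_k$ within its band is

$$
\pi_i=b_k^{-1}\sum_{i'\in I_k,\ i'\le i}\nu_{i'}\ \le\ V_i/\bar\nu_i\ \le\ P .
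$$

For $k,l\in\mathbb Z$ and $m\ge0$ put $h_{klm}=2^m(1+k_++l_+)$, where $k_+=\max\{k,0\}$, and

$$
Q_{klm}=\{(i,j)\in I_k\times I_l:\pi_i,\pi_j\le h_{klm}\},\qquad T_{klm}=Q_{klm}\setminus Q_{k,l,m-1},
$$

with $Q_{k,l,-1}=\emptyset$. The non-empty tiles $T=T_{klm}$ partition $[M]^2$. With $h=h_{klm}$ and an absolute constant $C_0$ fixed in Lemma 3, the weight of a tile is

$$
\eta_T=C_0\sqrt{b_kb_l}\,\Big(\sqrt{h/P}+h/P\Big).
$$

*Shells.* Put $\tilde V_j=V_j+\nu_j\log(V_j/\nu_1)$. For $s=0,1,\dots$ let

$$
O_s=\{(i,j):2^s\le\tilde V_{\max(i,j)}/\nu_1<2^{s+1}\},\qquad\zeta_s^2=160\cdot2^s\nu_1/P .
$$

The shells form a second partition of $[M]^2$.

**Definition 3.** Let $Z=S^z-D$, and let $S^\circ$ be the minimizer over $A\in\mathbb C^{M\times M}$ of

$$
\tfrac12\|A-Z\|_F^2+\Psi(A),\qquad\Psi(A)=\sum_T\eta_T\|A_T\|_*+\sum_s\zeta_s\|A_{O_s}\|_F .
$$

The estimator $\hat S_1$ is the Frobenius projection of $S^\circ$ onto $\{A\succeq0:\operatorname{tr}A\le1\}$.

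This is a convex one-step method. It depends on $\mathbf G,\alpha,\omega$ and $P$, but not on the weights $a_i$ or the target accuracy. Its analysis needs three lemmas.

An *$(i,j)$-atom* is a matrix $gh^*$ with $g$ supported in $[i]$ and $h$ supported in $[j]$. The first lemma shows that positivity makes every $S\in\mathcal S$ close to a cheap sum of atoms, with no logarithmic loss.

**Lemma 2.** *For every $S\in\mathcal S$ and $t\ge1$ there is a sum $R$ of $(i_r,j_r)$-atoms such that the $i_r$ are distinct, the $j_r$ are distinct, and*

$$
\sum_ra_{i_r}a_{j_r}\le t,\qquad\|S-R\|_F^2\le1024/t .
$$

*Proof.* Partition $[M]$ into the intervals $\{i:2^k\le a_i<2^{k+1}\}$, $k\ge0$, and let $S^{kl}$ be the corresponding blocks of $S$. Write $s_n(\cdot)$ for singular values and put $c_{k,n}=2^ks_n(S^{kk})$, so that $\sum_{k,n}c_{k,n}\le1$.

By positivity, $S^{kl}=X_kX_l^*$ for some matrices $X_k$. The inequality $s_{2n-1}(XY)\le s_n(X)s_n(Y)$ [7, Theorem 3.3.16] gives

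$$
s_{2n}(S^{kl})^2\le s_{2n-1}(S^{kl})^2\le2^{-k-l}c_{k,n}c_{l,n}.
$$

Let $\delta=64/t$. For $x\ge0$, summing two geometric series gives $\sum_{m\in\mathbb Z}\min\{x^22^{-m},\delta^22^m\}\le4x\delta$. For each $n$, assign the pair $(k,l)$ to the index with the larger value of $c_{\cdot,n}$, and sum over the other index. This yields

$$
\sum_{k,l,n}\min\{s_n(S^{kl})^2,\ \delta^22^{k+l}\}\le2\cdot2\cdot4\delta\sum_{k,n}c_{k,n}\le16\delta .
$$

In the singular value decomposition of each $S^{kl}$, keep the terms with $s_n^2>\delta^22^{k+l}$, and let $R$ be their sum. Then $\|S-R\|_F^2\le16\delta$, and the sum of $2^{k+l}$ over the kept terms is at most $16/\delta=t/4$. Each kept term is an $(i,j)$-atom with $a_ia_j<4\cdot2^{k+l}$. Both inequalities follow.

It remains to make the indices distinct. Let $gh^*$ and $g'h'^*$ be atoms of types $(i,j)$ and $(i,j')$, with $j'\le j$. If $g_i=0$, the first is of type $(i-1,j)$. Otherwise put $\theta=g_i'/g_i$ and write

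$$
gh^*+g'h'^*=g(h+\bar\theta h')^*+(g'-\theta g)h'^*,
$$

where the two terms have types $(i,j)$ and $(i-1,j')$. A repeated column index is treated symmetrically, and atoms with an index equal to zero vanish. Each step lowers the sum of the indices and does not increase $\sum_ra_{i_r}a_{j_r}$, so the procedure terminates. ∎

Next we split the noise as

$$
Z-S=E+E'+(S^x-S),\qquad E=S^\xi-D,\qquad E'=\frac1P\sum_p(x_p\xi_p^*+\xi_px_p^*).
$$

For $T=T_{klm}$ and $Q=Q_{klm}$, define the excesses

$$
\rho_T=\|E_Q\|_F\,\mathbf 1\{\|E_Q\|>\eta_T\},\qquad\rho_s'=\|E'_{O_s}\|_F\,\mathbf 1\{\|E'_{O_s}\|_F>\zeta_s\}.
$$

**Lemma 3.** *If $C_0$ is large enough, then conditionally on any $x_1,\dots,x_P$ with $\operatorname{tr}S^x\le2$,*

$$
\mathbb E\Big[\sum_T\rho_T^2+\sum_s\rho_s'^2\Big]\le C(1+\nu_1)^2/P .
$$

*Proof.* We use two known facts.

- Let a centred Gaussian vector have covariance $\Sigma$ with $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le x$, where $x\ge1$. Then its sample covariance from $P$ observations is within $C(\sqrt{x/P}+x/P)$ of $\Sigma$ in operator norm, with probability at least $1-e^{-x}$ [9]. The complex case follows by separating real and imaginary parts.
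- If the entries of a matrix $A$ are polynomials of degree at most two in Gaussian variables, then $(\mathbb E\|A\|_F^4)^{1/2}\le C\,\mathbb E\|A\|_F^2$. This follows from hypercontractivity and Minkowski's inequality.

*Tiles.* Consider the coordinates of $\xi_p$ that index a row or a column of $Q$, each divided by the square root of the level $b_k$ or $b_l$ of its band. They form a vector with covariance at most $I$ and trace at most $2h$. The matrix $E_Q/\sqrt{b_kb_l}$ is a submatrix of its centred sample covariance. The first fact, with $x=4h$, gives $\mathbb P(\|E_Q\|>\eta_T)\le e^{-4h}$ for large $C_0$.

Moreover $\mathbb E\|E_Q\|_F^2\le b_kb_lh^2/P$. By the second fact and the Cauchy–Schwarz inequality, $\mathbb E\rho_T^2\le Cb_kb_lh^2e^{-2h}/P$. Summing over $m$, and then over $k$ and $l$, gives

$$
\sum_T\mathbb E\rho_T^2\le\frac CP\Big(\sum_kb_ke^{-k_+}\Big)^2\le\frac{C(2+\nu_1)^2}P .
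$$

*Shells.* Let $j$ be the largest index occurring in a non-empty shell $O_s$, and put $v=V_j/\nu_1$. Then $2^s\le v(1+\log v)\le v^2$. Let $Y$ consist of the first $j$ columns of $P^{-1}\sum_px_p\xi_p^*$, so that $\|E'_{O_s}\|_F\le2\|Y\|_F$.

The columns of $Y$ are independent complex Gaussian vectors with covariances $\nu_iS^x/P$. Hence the covariance of $Y$ has eigenvalues $\lambda_n\le\lambda=2\nu_j/P$ and trace at most $\lambda d_j$. It follows that

$$
\mathbb E\,e^{\|Y\|_F^2/(2\lambda)}=\prod_n\Big(1-\frac{\lambda_n}{2\lambda}\Big)^{-1}\le e^{d_j}.
$$

Since $\zeta_s^2\ge80\tilde V_j/P$, Markov's inequality gives

$$
\mathbb P(\|E'_{O_s}\|_F>\zeta_s)\le e^{d_j-5\tilde V_j/\nu_j}\le v^{-5}.
$$

Thus $\mathbb E\rho_s'^2\le C(V_j/P)v^{-5/2}\le C2^{-3s/4}\nu_1/P$, which is summable in $s$. ∎

**Lemma 4.** *Suppose that $V(t)\le P$ and $i\le j\le J(t)$, and write $\kappa=\kappa(t)$. The sum of $\eta_T^2$ over the tiles that meet $[i]\times[j]$ is at most*

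$$
C\Big(\frac{\kappa\,\nu_iV_j}P+\frac{\kappa^2V_j^2}{P^2}\Big).
$$

*The same bound holds for $[j]\times[i]$.*

*Proof.* Let $i\in I_K$ and $j\in I_L$, so that $K\le L$. Only tiles with $k\le K$ and $l\le L$ occur, and

$$
\sum_{k\le K}b_k\le4\bar\nu_i,\qquad\sum_{l\le L}b_l\le4\bar\nu_j .
$$

Put $x=1+2L_+$. We claim that $\bar\nu_jx\le C\kappa V_j$. If $L\le0$, this follows from $\bar\nu_j\le2V_j$. If $L\ge1$, then $\bar\nu_j>2$ while $V_j/P\le1$, so $\bar\nu_j\le2\nu_j$. Also $2^{L-1}\nu_1\le\bar\nu_j\le2V_j$, whence $x\le C(1+\log(V_j/\nu_1))\le C\kappa d_j$. This proves the claim.

The tiles with $m=0$ have $h\le x$. They contribute at most

$$
C\bar\nu_i\bar\nu_j\Big(\frac xP+\frac{x^2}{P^2}\Big)\le C\Big(\frac{\kappa\bar\nu_iV_j}P+\frac{\kappa^2V_j^2}{P^2}\Big).
$$

Let $U_k$ be the sum of the $\nu$'s over $I_k\cap[i]$, and let $U_l'$ be their sum over $I_l\cap[j]$. If a tile with $m\ge1$ meets $[i]\times[j]$, then

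$$
h_{klm}\le2\max\{U_k/b_k,\ U_l'/b_l\}\le2P,
$$

and so $\eta_T^2\le Cb_kb_lh_{klm}/P$. The sum over $m\geq1$ is geometric and at most $C(b_lU_k+b_kU_l')/P$. The sum over $k$ and $l$ is then at most $C(\bar\nu_jV_i+\bar\nu_iV_j)/P$.

To conclude, substitute $\bar\nu=\nu+V/P$ and use $\nu_jV_i=(d_i/d_j)\,\nu_iV_j\le\kappa\,\nu_iV_j$. The statement for $[j]\times[i]$ follows because the tiling and its weights are symmetric. ∎

We can now prove the upper bound.

**Theorem 4.** *For every forward matrix, every source condition and every $t\ge1$,*

$$
P\ge\kappa(t)\,t\,\Delta(t)\quad\Longrightarrow\quad\mathcal R(\hat S_1)\le C/t .
$$

*Proof.* Fix $S\in\mathcal S$, take $R$ from Lemma 2, and omit the argument $t$. We have $Z-S^\circ\in\partial\Psi(S^\circ)$. For any $W\in\partial\Psi(R)$, monotonicity of the subdifferential gives $\operatorname{Re}\langle Z-S^\circ-W,\,S^\circ-R\rangle\ge0$. Hence

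$$
\|S^\circ-R\|_F\le\|Z-R-W\|_F . \tag{6}
$$

We choose $W=W'+W''$, with $W'$ a subgradient of the tile penalty close to $E$, and $W''$ a subgradient of the shell penalty close to $E'$.

*Tiles.* Let $R_T$ have rank $n_T$ and reduced singular value decomposition $X_1\Sigma X_2^*$. The subgradients of $\eta_T\|\cdot\|_*$ at $R_T$ include all matrices

$$
\eta_TX_1X_2^*+(I-X_1X_1^*)A(I-X_2X_2^*),\qquad\|A\|\le\eta_T .
$$

Take $A=E_Q$ if $\|E_Q\|\le\eta_T$, and $A=0$ otherwise. The resulting matrix is within $3\eta_T\sqrt{n_T}+\rho_T$ of $E_Q$ in Frobenius norm. Its restriction to $T$ is a subgradient at $R$ of the function $A\mapsto\eta_T\|A_T\|_*$. Let $W'$ be the sum of these restrictions. Then

$$
\|E-W'\|_F^2\le18\sum_Tn_T\eta_T^2+2\sum_T\rho_T^2 .
$$

A tile is the difference of two nested product sets. So each atom whose rectangle meets $T$ adds at most two to $n_T$, and the other atoms add nothing.

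There are at most $t$ atoms, and all their indices are at most $J(t)$. The atoms with $i_r\le j_r$ form an admissible family in (2), because the $i_r$ are distinct. So do the remaining atoms after transposition, because the $j_r$ are distinct. Lemma 4 therefore gives

$$
\sum_Tn_T\eta_T^2\le C\Big(\frac{\kappa\Gamma}P+\frac{t\kappa^2V^2}{P^2}\Big)\le\frac Ct .
$$

*Shells.* If $R_{O_s}\ne0$, put $W''_{O_s}=\zeta_sR_{O_s}/\|R_{O_s}\|_F$. If $R_{O_s}=0$, put $W''_{O_s}=E'_{O_s}$ when its norm is at most $\zeta_s$, and $W''_{O_s}=0$ otherwise. Since $R$ is supported in $[J(t)]^2$ and $\tilde V_{J(t)}\le\kappa V$,

$$
\|E'-W''\|_F^2\le8\sum_{s:\,R_{O_s}\ne0}\zeta_s^2+2\sum_s\rho_s'^2\le\frac{C\kappa V}P+2\sum_s\rho_s'^2 .
$$

*Conclusion.* The final projection does not increase the distance to $S$. By (6),

$$
\|\hat S_1-S\|_F\le2\|S-R\|_F+\|S^x-S\|_F+\|E-W'\|_F+\|E'-W''\|_F .
$$

We have $\kappa V/P\le1/t$ and $(1+\nu_1)^2\le2\Delta\le2P/t$. Lemmas 2 and 3 then show that, conditionally on any signal with $\operatorname{tr}S^x\le2$,

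$$
\mathbb E\|\hat S_1-S\|_F^2\le C/t+C\|S^x-S\|_F^2 . \tag{7}
$$

Finally, $\mathbb E\|S^x-S\|_F^2=(\operatorname{tr}S)^2/P\le1/t$. Also $\operatorname{Var}(\operatorname{tr}S^x)=\|S\|_F^2/P$, so Chebyshev's inequality gives $\mathbb P(\operatorname{tr}S^x>2)\le1/t$. On that event the squared error is at most $2$. ∎

**Remark 4.** The bound (7) uses no property of the law of the signal. Let $x_1,\dots,x_P$ be arbitrary deterministic vectors with $S^x\in\mathcal S$. Taking $S=S^x$ gives $\mathbb E\|\hat S_1-S^x\|_F^2\le C/t$. So Theorem 4 also holds, for non-Gaussian and non-stationary signals, when the target is the empirical cross-spectrum of the true signal, as in [14].

**Remark 5.** Only a bound on the total power is needed to compute $\hat S_1$. Suppose that this power is at most $\omega_0^2$, and that a source condition holds with an unknown bound $q\,\omega_0^2$, where $q\ge1$. Then the condition of Section 2 holds with $\omega^2=2\omega_0^2$ and weights $\max\{1,a_i/q\}$.

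## 5. The relationship between the two approaches: three case studies

Taking $t$ proportional to $1/\varepsilon$ in Theorems 1, 3 and 4 answers the question of the introduction.

**Corollary 1.** *For every forward matrix, every source condition and every $\varepsilon\le c$,*

$$
\frac{c\,(1+V(c/\varepsilon))^2}{\varepsilon}\le P_2(\varepsilon)\le\frac{C\,(1+V(C/\varepsilon))^2}{\varepsilon},
$$

$$
\frac{c\,\Delta(c/\varepsilon)}{\kappa(c/\varepsilon)\,\varepsilon}\le P_1(\varepsilon)\le\frac{C\,\kappa(C/\varepsilon)\,\Delta(C/\varepsilon)}{\varepsilon}.
$$

*The last bound is attained by $\hat S_1$.*

In the first two case studies the sequences $(\nu_i)$ and $(a_i)$ are fixed, $\varepsilon$ is small, and $M$ is large enough that $a_M\ge C/\varepsilon$. The constants implicit in $\asymp$ and $\lesssim$ depend on the sequences but not on $M$ or $\varepsilon$.

### 5.1. Mildly ill-posed problems

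**Corollary 2.** *Let $\sigma_i\asymp i^{-\gamma}$ and $a_i\asymp i^{2\beta}$, with $\gamma\ge0$ and $\beta>0$. Put $\theta=(2\gamma+1)/(2\beta)$. Then*

$$
P_1(\varepsilon)\asymp\varepsilon^{-1-\theta},\qquad P_2(\varepsilon)\asymp\varepsilon^{-1-2\theta}.
$$

*Proof.* Here $d_j\asymp j$, so $\kappa$ is bounded, and $V(t)\asymp t^\theta$. For an admissible family in (2) put $c_i=a_ia_{j_i}/t$, so that $\sum_ic_i\le1$. Then

$$
\nu_iV_{j_i}\lesssim i^{2\gamma}(c_it/a_i)^\theta\asymp t^\theta c_i^\theta/i .
$$

The sum $\sum_ic_i^\theta/i$ is bounded, directly if $\theta\ge1$ and by Hölder's inequality if $\theta<1$. Together with $\Gamma\ge\nu_1V$, this gives $\Gamma(t)\asymp t^\theta$. ∎

The best risks from $P$ segments are therefore of order $P^{-2\beta/(2\beta+2\gamma+1)}$ in one step and $P^{-2\beta/(2\beta+4\gamma+2)}$ in two. The first is the classical rate for recovering a single signal from $P$ repeated measurements. In this sense the cross-spectrum is no harder to estimate than the signal itself, although $\mathbf G\otimes\mathbf G$ has the squared condition number of $\mathbf G$.

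### 5.2. M/EEG-type problems

In the concentric sphere model of M/EEG, the singular functions are spherical harmonics. Degree $\ell$ has multiplicity $2\ell+1$, and its singular value decays geometrically in $\ell$, up to a power of $\ell$. This leads to the following hypothesis.

**Corollary 3.** *Let $\sigma_i\asymp i^\gamma e^{-q\sqrt i}$ and $a_i=(\sigma_1/\sigma_i)^{2\mu}$, with $\gamma\in\mathbb R$ and $q,\mu>0$. Then*

$$
P_1(\varepsilon)\asymp\varepsilon^{-1-1/\mu}\Big(\log\frac1\varepsilon\Big)^{1+2(1-1/\mu)_+},\qquad P_2(\varepsilon)\asymp\varepsilon^{-1-2/\mu}\Big(\log\frac1\varepsilon\Big)^2 .
$$

*Proof.* Here $d_j\asymp\sqrt j$ and $\log(V_j/\nu_1)\lesssim\sqrt j$, so $\kappa$ is bounded. For large $t$ we have $J(t)\asymp\log^2t$ and $V(t)\asymp t^{1/\mu}\log t$.

With $c_i$ as in the previous proof, $\nu_iV_{j_i}\lesssim(c_it)^{1/\mu}\log t$, and there are at most $J(t)$ terms. Hölder's inequality gives

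$$
\Gamma(t)\lesssim t^{1/\mu}(\log t)\,J(t)^{(1-1/\mu)_+}.
$$

For $\mu\le1$ this is matched by $\Gamma\ge\nu_1V$. For $\mu>1$ it is matched by the admissible family $I=[n]$, with $n=J(t^{1/3})\asymp\log^2t$ and $j_i=J(t/(na_i))$. ∎

**Remark 6.** In both case studies $d_j\to\infty$. The hypothesis of Theorem 2 therefore holds for large $t$, and the sum in Remark 2 is of order $V(t)^2$. Consequently the lower bounds on $P_2$ also hold for all the convex methods of Remark 3. For real linear reconstructions they hold even if only the imaginary part of the cross-spectrum is required.

**Remark 7.** Consider the linear one-step estimator that keeps $Z_{ij}$ when $a_ia_j\le t$ and sets the other entries to zero. For Hölder weights this is the truncated SVD of $\mathbf G\otimes\mathbf G$ proposed in [14], applied after noise subtraction. Since $|S_{ij}|^2\le S_{ii}S_{jj}$, its risk is at most

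$$
\frac1t+\frac1P\Big(1+2V(t)+\sum_{a_ia_j\le t}\nu_i\nu_j\Big).
$$

The sum is $O(t^\theta\log t)$ in Corollary 2 and $O(t^{1/\mu}\log^3t)$ in Corollary 3. With the right $t$, that proposal is thus optimal up to logarithms. The estimator $\hat S_1$ removes both the logarithmic loss and the need to choose $t$.

### 5.3. Orthogonal forward matrix

Let $\nu_i\equiv\nu$ and $a_i\equiv1$, so that there is no source leakage and only the total power is bounded. Then $\kappa\le2$, $V(t)=M\nu$ and $\Gamma(t)=\min\{\lfloor t\rfloor,M\}\,M\nu^2$. With absolute constants,

$$
P_1(\varepsilon)\asymp\frac{1+M\nu+\min\{1/\varepsilon,M\}\,M\nu^2}{\varepsilon},\qquad P_2(\varepsilon)\asymp\frac{(1+M\nu)^2}{\varepsilon}.
$$

For fixed $\nu$ and $\varepsilon$, the first quantity grows like $M$, as is familiar from principal component analysis, and the second like $M^2$. The estimator of Remark 7 keeps every entry in this case, so the gain comes entirely from the nonlinearity of $\hat S_1$.

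## 6. Discussion and future work

We have computed the amount of data that the two-step approach needs and compared it with the amount that any method needs. The gap has a simple origin. The covariance between a strong, smooth component and a weak, fine one can be large enough to matter. To estimate it, a two-step method must let the fine components through. It then also reports the covariances between all pairs of fine components, which are almost pure noise. A one-step method can keep the former and discard the latter.

The analysis has the following limits.

- The bounds on $P_1$ match only up to the factor $\kappa$. This factor is bounded in all three case studies, and logarithmic in $t$ for geometrically decaying singular values with Hölder weights. It can be large for irregular spectra, and we do not know the exact order of $P_1$ in that case.
- The two-step lower bounds concern reconstructions applied to each segment separately. Some restriction of this kind is necessary. If $H$ may depend on all the data and $P\ge M$, the choice $H=\hat S_1^{1/2}(S^z)^{-1/2}$ rewrites the one-step estimator in two-step form.
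- We work at one frequency, with known noise covariance and worst-case Frobenius risk, and we have not optimized the constants in $\hat S_1$.

Natural next steps are to exploit smoothness across frequencies and to treat normalized measures such as coherence, whose sensitivity to the choice of pipeline is well documented [5, 13].
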